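\documentclass{IEEEtran}

\usepackage{amsmath,amssymb} \interdisplaylinepenalty=2500
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}

\DeclareMathOperator{\tail}{\sf tail}
\DeclareMathOperator{\head}{\sf head}
\DeclareMathOperator{\rank}{\sf rank}
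\DeclareMathOperator{\im}{\sf im}

\title{Linear Network Codes Replace the Broadcast Transformation
When Every Relay Is a Sink}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversarial node can defeat an end-to-end error-correcting code by
sending different corrupt packets to different neighbors. The broadcast
transformation of Wang, Silva and Kschischang prevents this by placing a
trusted gateway behind every untrusted node. It is shown here that the
gateways are unnecessary in any network of known topology, with or without
cycles, in which every node other than the trusted source is a sink. If each
sink has $\Lambda$ internally-disjoint paths from the source, then there is a
linear network code of rate $\Lambda$ under which no sink can corrupt more
than one packet's worth of what any other sink receives. End-to-end decoding
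then achieves rate $\Lambda-2w$ against $w$ omniscient adversarial nodes, and
approaches $\Lambda-w$ if each sink shares a key with the source. More
generally, for any prescribed limits on the influence of the nodes of such a
network, the largest rate of a linear code equals a minimum cut. Coding thus
provides the guarantee sought in the independent spanning tree conjectures,
although the directed conjecture is false. The proof uses a fixed-point
argument and gives no polynomial bound on the block length.
\end{abstract}

\begin{IEEEkeywords}
adversarial nodes, broadcast transformation, independent spanning trees,
network coding, networks with cycles, peer-to-peer networks.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

In a linear network code, each node forwards linear combinations of what it
has received. Such codes attain the multicast capacity of a reliable network
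\cite{ACLY,KM}. If packets can be corrupted, one may add an outer code that
concerns only the source and the sinks. Suppose that the inner code delivers
$C$ packets per generation and that the errors reaching a sink span at most
$z$ packets. Then rate $C-2z$ is achievable against an omniscient adversary,
and rate $C-z$ can be approached with a shared secret \cite{CY,Jaggi,SKK,NL}.

These guarantees deteriorate when the adversary controls nodes instead of
links. A node can send a different corrupt packet to each of its children,
and after mixing downstream a single node may account for $z=C$. One response
is to have the intermediate nodes check their data. Kosut, Tong and Tse
\cite{KTT} and Kim \emph{et al.} \cite{Kim} show that nonlinear checks can
outperform all linear codes. Liang and Vaidya \cite{LV} use equality tests
and dispute resolution to reach a third of the capacity of Byzantine
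broadcast, a problem in which the source may also be faulty. Sayyari and
Langberg \cite{SL} use error correction at well-connected nodes to distribute
keys. All of these schemes give up end-to-end operation.

Wang, Silva and Kschischang \cite{WSK} keep end-to-end operation and change
the network. Their \emph{broadcast transformation} gives every untrusted node
a trusted gateway, which accepts one packet per generation and copies it to
the children of that node. Hence $w$ adversarial nodes cause $z\le w$. When
all non-source nodes are untrusted, the transformed network has capacity
$\Lambda$, the least number of internally-disjoint paths from the source to a
sink, and the two rates above become $\Lambda-2w$ and $\Lambda-w$. The cost
is a trusted device on the outgoing traffic of every participant.

An older line of work, begun by Itai and Rodeh \cite{IR}, seeks the same
guarantee from routing. Spanning trees rooted at the source are
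\emph{independent} if the paths they provide to each node are distinct and
internally-disjoint. If one packet is sent down each of $\Lambda$ independent
trees, then no relay handles more than one of the packets that reach a given
sink. Zehavi and Itai \cite{ZI} conjectured that $\Lambda$ such trees exist
in every $\Lambda$-connected undirected graph, and this has been proved only
for $\Lambda\le4$ (see \cite{CLY}). Frank made the corresponding conjecture
for directed graphs. It holds for $\Lambda=2$ \cite{Whitty} and for acyclic
graphs \cite{Huck99}, but Huck \cite{Huck95} disproved it for every
$\Lambda\ge3$. For undirected graphs on $N$ nodes, the fractional packings of
connected dominating sets of Censor-Hillel, Ghaffari and Kuhn \cite{CGK}
limit every relay to one packet at rate $\Omega(\Lambda/\log N)$, and that
method cannot avoid the logarithm.

This leads to the question studied here.
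\begin{quote}
{\small\bf Can the network code itself limit every node to one packet of
influence, with no gateway, no checks and no loss of rate?}
\end{quote}

We prove that it can in every \emph{peer network}, meaning a network in which
all nodes other than the source are sinks, as in peer-to-peer distribution.
The graph is otherwise arbitrary and may contain cycles. In fact we determine
the entire trade-off. Given a limit $b(u)$ on the rank of the error that each
node $u$ can cause at any other node, the largest rate of a linear code is a
minimum cut (Theorem~\ref{thm:main}). This cut is the capacity that the
network would have if a trusted gateway restricted each $u$ to $b(u)$ packets.
The rates guaranteed in \cite{WSK} therefore hold in the original network
(Theorem~\ref{thm:rates}). For acyclic peer networks with all limits equal to
one, which include the $d$-diverse networks of \cite{WSK}, achievability
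already follows from Huck's theorem \cite{Huck99}. What is new is the
treatment of cycles, where the trees need not exist, and of general limits.

The code combines symbols only if they have traveled along the same path.
This restriction keeps errors from spreading, yet it leaves enough freedom
that we need no trees. It suffices to give each sink a distribution on paths,
subject to one family of inequalities between the distributions. These
inequalities appear as the tree condition in the fractional model of
interdomain routing of Haxell and Wilfong \cite{HW}, who use Scarf's lemma to
find stable solutions. We need solutions that meet the cut bound at all sinks
simultaneously. We obtain them from Brouwer's theorem and a maximum
principle, a tool brought to vertex connectivity in \cite{LLW,CR}.

The construction has two costs that the broadcast transformation avoids. It
needs the topology to be known, and it may use exponentially many paths, so
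its packets may be very long. The assumption that every relay is a sink
cannot simply be dropped (Example~\ref{eg:butterfly}).

Sec.~\ref{sec:preliminaries} fixes notation. Sec.~\ref{sec:model} describes
the adversarial model, states the main theorem and proves its converse part.
Sec.~\ref{sec:codes} turns path distributions into codes, and
Sec.~\ref{sec:existence} shows that suitable distributions exist.
Sec.~\ref{sec:rates} derives the achievable rates, and
Sec.~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Graph Theory}

Throughout, $\calG=(\calV,\calE)$ is a finite directed multigraph without
loops, and $s\in\calV$ is a fixed node. Directed cycles are allowed. As in
\cite{WSK}, we write $[\calA,\calB]$ for the set of edges with tail in
$\calA$ and head in $\calB$, and we omit braces around single nodes. We put
$[x]^+=\max\{x,0\}$.

A \emph{path} is an alternating sequence of nodes and edges, each edge
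leading from the node before it to the node after it, in which no node is
repeated. Parallel edges therefore give different paths. All nodes of a path
except the first and last are \emph{internal}. Let $\lambda(s,t)$ be the
largest number of paths from $s$ to $t$ of which no two share an internal
node.

Let $\calP_t$ be the set of paths from $s$ to $t$, and let
$\calP=\bigcup_{t\in\calV}\calP_t$. The only member of $\calP_s$ is the
\emph{trivial} path, which has no edges. We write $\pi\preceq\rho$ if $\pi$
is a prefix of $\rho$, with equality allowed. If $u$ lies on $\pi$, then
$\pi[u]$ is the prefix of $\pi$ ending at $u$. The path $\pi^-$ is obtained
from a nontrivial path $\pi$ by deleting its last edge and node, and $\pi e$
is obtained by appending the edge $e$ and its head.

\subsection{Network Coding}

A \emph{multicast network} $\calN=(\calG,s,\calT)$ has source $s$ and a
nonempty set of sinks $\calT\subseteq\calV\setminus\{s\}$, each reachable
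from $s$. It is a \emph{peer network} if $\calT=\calV\setminus\{s\}$. Define
\[
  \Lambda(\calN)\triangleq\min_{t\in\calT}\lambda(s,t).
\]

Each edge carries one packet per generation, and rates are measured in
packets per generation. Because there may be cycles, the symbols of a packet
may be sent at different times.

In a \emph{$(k,n)$ linear code} over $\Fq$, a packet consists of $n$ symbols
and the source holds a vector $X\in\Fq^k$. The code is a fixed finite
sequence of transmissions of single symbols, at most $n$ of them on each
edge. Each symbol is a fixed linear combination of the symbols that its
sender received earlier and, if the sender is $s$, of the entries of $X$. At
the end, each sink $t$ applies a fixed linear map to its received symbols to
obtain $\hat X_t$. We require $\hat X_t=X$ when all nodes follow the code.
The rate is $k/n$.

Running the code $m$ times turns $X$ and $\hat X_t$ into $k\times m$
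matrices. Our outer codes are sets of such matrices.

\medskip
\begin{theorem}[\cite{Gabidulin}]\label{thm:mrd}
For $1\le\delta\le k\le m$, there is an $\Fq$-linear space of
$q^{m(k-\delta+1)}$ matrices in $\Fq^{k\times m}$ whose nonzero members all
have rank at least $\delta$.
\end{theorem}

\section{Untrusted Peer Networks}
\label{sec:model}

We use the adversarial model of \cite{WSK}. A set
$\calU\subseteq\calV\setminus\{s\}$ of nodes is \emph{untrusted}. The
adversary controls an unknown set $\calA\subseteq\calU$ with $|\calA|\le w$,
and these nodes may send anything. Every sink outside $\calA$ must recover
the message. In the \emph{omniscient adversary} (OA) model, nothing is hidden
from the adversary. In the \emph{shared secret} (SS) model, each sink shares
with the source a random key that is independent of the message. The
adversary knows everything except the keys of the sinks outside $\calA$. We
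give each sink its own key because adversarial nodes are themselves sinks.

Fix a linear code and let the non-source nodes behave arbitrarily. For each
symbol sent by a node $u$, take the difference between that symbol and the
one that the code prescribes, given what $u$ has actually received. Collect
these differences in a vector $z_u$. By linearity,
\begin{equation}\label{eq:transfer}
  \hat X_t=X+\sum_{u\ne s}F_{t,u}\,z_u,
\end{equation}
where the matrices $F_{t,u}$ depend only on the code.

\medskip
\begin{definition}
The \emph{influence} of a node $u\ne s$ on a sink $t\ne u$ is
$\rank(F_{t,u})/n$. A \emph{budget} is a function $b$ on $\calV$ whose values
are positive rationals or $\infty$, with $b(s)=\infty$. A linear code
\emph{respects} $b$ if the influence of each $u\ne s$ on each sink $t\ne u$
is at most $b(u)$.
\end{definition}
\medskip

For a peer network $\calN$ and a budget $b$, define
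\begin{equation}\label{eq:cut}
  C_b(\calN)\triangleq\min_{\emptyset\ne\calZ\subseteq\calT}\;
  \sum_{u\notin\calZ}\min\bigl\{b(u),\,|[u,\calZ]|\bigr\}.
\end{equation}
This is a positive rational number.

To interpret it, give every node $u$ of finite budget a gateway $u^+$. Move
the outgoing edges of $u$ to $u^+$, and join $u$ to $u^+$ by an edge of
capacity $b(u)$. Consider a cut whose sink side contains exactly the original
nodes in $\calZ$. If the gateways are placed on the cheaper side, then a node
$u\notin\calZ$ contributes $\min\{b(u),|[u,\calZ]|\}$ and a node in $\calZ$
contributes nothing. So $C_b(\calN)$ is the multicast capacity of the network
with gateways.

The broadcast transformation $\beta(\calN)$ is the case $b=b_\calU$, where
$b_\calU$ is $1$ on $\calU$ and $\infty$ elsewhere. Writing $C(\beta(\calN))$
for its capacity, we have
\begin{equation}\label{eq:beta}
  C_{b_\calU}(\calN)=C(\beta(\calN)),\qquad
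  C_{b_\calT}(\calN)=\Lambda(\calN).
\end{equation}
The second identity is Menger's theorem, in the form of
\cite[Theorem~6]{WSK}.

We can now state our main result.

\medskip
\begin{theorem}\label{thm:main}
Let $\calN$ be a peer network and let $b$ be a budget.
\begin{enumerate}
\item Every linear code on $\calN$ that respects $b$ has rate at most
$C_b(\calN)$.
\item Over every field $\Fq$ with $q>|\calT|$, there is a linear code on
$\calN$ that respects $b$ and has rate exactly $C_b(\calN)$.
\end{enumerate}
In particular, $\calN$ has a linear code of rate $\Lambda(\calN)$ in which
all influences are at most $1$.
\end{theorem}
\medskip

The second part is proved in the next two sections.

\medskip
\begin{IEEEproof}[Proof of part 1]
Let $\calZ$ attain the minimum in (\ref{eq:cut}) and fix $t\in\calZ$. Let
$\calB$ be the set of nodes $u\notin\calZ$ with $b(u)<|[u,\calZ]|$, and
suppose that these nodes send only zeros. Then $\hat X_t$ is a linear
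function of the symbols that enter $\calZ$ from the remaining nodes. It
therefore lies in a fixed subspace of dimension at most
$n\sum_{u\notin\calZ\cup\calB}|[u,\calZ]|$. By (\ref{eq:transfer}), the
vector $X-\hat X_t$ lies in $\sum_{u\in\calB}\im F_{t,u}$, which has dimension
at most $n\sum_{u\in\calB}b(u)$. Since $X$ is arbitrary, these two subspaces
span $\Fq^k$. Hence $k\le nC_b(\calN)$.
\end{IEEEproof}
\medskip

The last statement of Theorem~\ref{thm:main} fails for general multicast
networks.

\medskip
\begin{example}\label{eg:butterfly}
The butterfly network has sinks $t_1,t_2$, an edge $v\to v'$, and edges
$s\to u_i$, $u_i\to t_i$, $u_i\to v$ and $v'\to t_i$ for $i=1,2$. Here
$\Lambda=2$. In a $(k,n)$ linear code, the packet on $v\to v'$ is a sum of
linear images of the two packets entering $v$. Let $J_1,J_2\subseteq\Fq^n$ be
the ranges of the two maps and put $J=J_1+J_2$. Node $u_i$ can alter the
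packet on $u_i\to t_i$ at will, and can add any element of $J_i$ to the packet
on $v\to v'$. If its influence on $t_i$ is at most $1$, it follows that
$k-n\le\dim J-\dim J_i$. Adding the two inequalities gives
$2(k-n)\le\dim J\le n$. So the rate is at most $3/2$.
\end{example}

\section{Coding Along Paths}
\label{sec:codes}

From now on $\calN$ is a peer network. In this section we reduce the design
of a code to the choice of a random path for every sink.

A \emph{path family} $p$ assigns to each node $t$ a probability distribution
$p_t$ on $\calP_t$. For $\calQ\subseteq\calP$ we write $p_t(\calQ)$ for
$p_t(\calQ\cap\calP_t)$. The \emph{loads} of a node $u$ and an edge $e$ are
\begin{align*}
  \ell_t(u)&\triangleq p_t(\{\rho: u\text{ is internal to }\rho\}),\\
  \ell_t(e)&\triangleq p_t(\{\rho: e\text{ lies on }\rho\}).
\end{align*}

\begin{definition}
A path family $p$ is \emph{consistent} if
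\begin{equation}\label{eq:consistent}
  p_t(\{\rho:\pi\preceq\rho\})\le p_v(\pi)
\end{equation}
for all $t,v\in\calT$ and $\pi\in\calP_v$. It \emph{supports} rate $R$ under
a budget $b$ if
\begin{equation}\label{eq:supports}
  R\,\ell_t(e)\le1\quad\text{and}\quad R\,\ell_t(u)\le b(u)
\end{equation}
for all $t,u\in\calT$ and $e\in\calE$.
\end{definition}
\medskip

For a single sink, (\ref{eq:supports}) describes an ordinary flow. The sinks
are tied together by (\ref{eq:consistent}), which says that no sink draws
more data through the path $\pi$ than its end node $v$ receives along $\pi$
for its own use. Thus an edge only has to carry what its head needs anyway.

\medskip
\begin{proposition}\label{prop:code}
Suppose that a consistent path family with rational probabilities supports a
rational rate $R>0$ under $b$. If $q>|\calT|$, then there is a linear code
over $\Fq$ of rate $R$ that respects $b$.
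\end{proposition}
\begin{IEEEproof}
Choose $n$ so that $k=nR$ and all the numbers $r(\pi)=k\,p_v(\pi)$, for
$v\in\calV$ and $\pi\in\calP_v$, are integers. We associate with each path
$\pi$ a block $Y_\pi\in\Fq^{r(\pi)}$. The block of the trivial path is $X$.
For a nontrivial path $\pi$, the end node of $\pi^-$ computes
\begin{equation}\label{eq:blocks}
  Y_\pi=M_\pi Y_{\pi^-}
\end{equation}
and sends it over the last edge of $\pi$. Here $M_\pi$ is an
$r(\pi)\times r(\pi^-)$ matrix to be chosen below. Blocks are sent in a fixed
order of nondecreasing path length. An edge $e$ with head $t\in\calT$ carries
$k\,\ell_t(e)\le n$ symbols, and edges into $s$ are unused.

Sink $t$ receives the blocks $Y_\rho$ with $\rho\in\calP_t$, which contain
exactly $k$ symbols in total. In the absence of errors $Y_\rho=G_\rho X$,
where $G_\rho$ is the product of the matrices along $\rho$. Let $G_t$ be the
$k\times k$ matrix formed by stacking these $G_\rho$. We regard $\det G_t$ as
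a polynomial in the entries of all the $M_\pi$.

This polynomial is nonzero. To see this, partition $\{1,\dots,k\}$ into sets
$I_\rho$ of size $r(\rho)$, for $\rho\in\calP_t$. For any $\pi\in\calP$, let
$I_\pi$ be the union of those $I_\rho$ with $\pi\preceq\rho$. Then
$I_\pi\subseteq I_{\pi^-}$ for nontrivial $\pi$, and $|I_\pi|\le r(\pi)$ by
(\ref{eq:consistent}). So the matrices can be chosen to make every $Y_\pi$ a
list of the entries of $X$ indexed by $I_\pi$, padded with zeros. For this
choice $G_t$ is a permutation matrix.

Changing one entry of $M_\pi$ adds to each row of $G_t$ a multiple of one
fixed row of $G_{\pi^-}$, where the trivial path has the identity matrix.
This is an update of rank at most one, so $\det G_t$ has degree at most one
in each variable. The nonzero polynomial $\prod_{t\in\calT}\det G_t$ thus has
degree less than $q$ in each variable, and as in \cite{KM} it takes a nonzero
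value over $\Fq$. Fix such a choice of matrices, and let $t$ decode with
$G_t^{-1}$.

By (\ref{eq:blocks}), the block $Y_\rho$ is correct whenever the internal
nodes of $\rho$ follow the code. The errors of $u$ can therefore affect only
$k\,\ell_t(u)\le nb(u)$ fixed positions among the symbols received by $t$.
Hence $\rank F_{t,u}\le nb(u)$.
\end{IEEEproof}
\medskip

Paths are identified by their position in the schedule, so there are no
headers for an adversary to forge.

Any random spanning tree directed away from $s$ gives a consistent family, by
taking $p_t$ to be the distribution of its path to $t$. Not every consistent
family arises in this way, as the following standard configuration shows
(compare \cite{HW}).

\medskip
\begin{example}
Let three sinks form a directed cycle, and give each an edge from $s$. Let
each sink put probability $1/2$ on its path of length one and $1/2$ on its
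path of length two. This family is consistent. In a corresponding code, the
source sends $X_1$, $X_2$ and $X_1+X_2$ to the three sinks, and each passes
its symbol one step along the cycle. A spanning tree with no path of length
three has at most one sink at depth two, while the family has $3/2$ such
sinks on average. So the family is not a mixture of trees.
\end{example}

\section{Consistent Path Families}
\label{sec:existence}

The combinatorial core of the paper is that consistency costs nothing in a
peer network.

\medskip
\begin{theorem}\label{thm:family}
For every peer network $\calN$ and budget $b$, there is a consistent path
family with rational probabilities that supports rate $C_b(\calN)$ under $b$.
\end{theorem}
\medskip

Together with Proposition~\ref{prop:code}, this proves part~2 of
Theorem~\ref{thm:main}.

We obtain the family as an equilibrium of two local operations. A sink copies
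the path of a parent, as long as the parent and the connecting edge are below
their limits at that sink. It also shortens its own path through any incoming
edge that is below its limit. The cut condition will show that, at
equilibrium, copying links every sink to the source. A maximum principle then
turns the local limits into global ones, and yields consistency as well.

Fix $R$ with $0<R<C_b(\calN)$. Put $c(e)=1/R$ for edges and $c(u)=b(u)/R$ for
nodes. Edges into $s$ lie on no path of $\calP$ and do not affect
(\ref{eq:cut}), so we delete them. For an edge $e$ from $u$ to $t$, define
$g_e\colon\calP_u\to\calP_t$ and $h_e\colon\calP_t\to\calP_t$ by
\begin{align*}
  g_e(\pi)&=\begin{cases}\pi[t]&\text{if $t$ lies on $\pi$,}\\
                         \pi e&\text{otherwise,}\end{cases}\\
  h_e(\pi)&=\begin{cases}\pi[u]\,e&\text{if $u$ lies on $\pi$,}\\
                         \pi&\text{otherwise.}\end{cases}
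\end{align*}
For a path family $p$ with loads $\ell$, give the same edge the coefficients
\begin{align*}
  \sigma_e&=\min\bigl\{1,\,[c(e)-\ell_t(e)]^+\bigr\},\\
  \alpha_e&=\min\bigl\{\sigma_e,\,[c(u)-\ell_t(u)]^+\bigr\}.
\end{align*}
These lie in $[0,1]$ and are continuous in $p$. If $c(u)=\infty$, then
$\alpha_e=\sigma_e$.

Write $g_ep_u$ and $h_ep_t$ for the image distributions, and for $t\in\calT$
put
\[
  \Delta_t=\sum_{e\in[\calV,t]}
  \Bigl(\alpha_e\,(g_ep_{\tail(e)}-p_t)+\sigma_e\,(h_ep_t-p_t)\Bigr).
\]
Then $p_t+\Delta_t/(2|\calE|)$ is a convex combination of distributions on
$\calP_t$. Replacing every $p_t$, $t\in\calT$, by this combination is a
continuous map from the nonempty compact convex set of path families to
itself. By Brouwer's theorem the map has a fixed point. Let $p$ be one, so
that
\begin{equation}\label{eq:balance}
  \Delta_t=0\qquad\text{for all }t\in\calT.
\end{equation}

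Call an edge $e$ \emph{open} if $\sigma_e>0$ and \emph{active} if
$\alpha_e>0$. Every active edge is open. A \emph{move at $t$} is either of
the following:
\begin{itemize}
\item the replacement of $\pi\in\calP_u$ by $g_e(\pi)$, where $e\in[u,t]$ is
active; its \emph{weight} is $\alpha_e\,p_u(\pi)$;
\item the replacement of $\pi\in\calP_t$ by $h_e(\pi)$, where
$e\in[\calV,t]$ is open; its weight is $\sigma_e\,p_t(\pi)$.
\end{itemize}
Both kinds have the following property.
\begin{quote}
(M) The new path is a prefix of the old path, possibly followed by one open
edge with head $t$.
\end{quote}
A move \emph{creates} a set $\calQ\subseteq\calP$ if the new path is in
$\calQ$ and the old one is not. It \emph{destroys} $\calQ$ if the old path is
in $\calQ$ and the new one is not.

We need two lemmas about the fixed point.

\medskip
\begin{lemma}\label{lem:local}
Let $t\in\calT$ and $\calQ\subseteq\calP$. Suppose that no move at $t$
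creates $\calQ$, and that $p_{\tail(e)}(\calQ)\le p_t(\calQ)$ for every
active edge $e$ with head $t$. Then equality holds for every such edge, and
no move of positive weight at $t$ destroys $\calQ$.
\end{lemma}
\begin{IEEEproof}
Let $e\in[u,t]$. Since $\calQ$ is not created, we have
\[
  (g_ep_u)(\calQ)=p_u(\calQ)
  -p_u(\{\pi\in\calQ\cap\calP_u:g_e(\pi)\notin\calQ\})
\]
if $e$ is active. The same identity holds with $h_e$ and $t$ in place of
$g_e$ and $u$ if $e$ is open. Evaluating (\ref{eq:balance}) on $\calQ$
therefore shows that
\[
  \sum_{e\in[\calV,t]}\alpha_e\bigl(p_{\tail(e)}(\calQ)-p_t(\calQ)\bigr)
\]
equals the total weight of the moves at $t$ that destroy $\calQ$. This weight
is nonnegative, and each term of the sum is nonpositive. So the weight and
all the terms are zero.
\end{IEEEproof}
\medskip

The next lemma is the only place where the cut condition is used. It needs
that condition for every nonempty set of non-source nodes, which is why all
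of them are required to be sinks.

\medskip
\begin{lemma}\label{lem:reach}
Every sink can be reached from $s$ along active edges.
\end{lemma}
\begin{IEEEproof}
Suppose not. No active edge enters the set of unreachable nodes. Hence the
graph of active edges has a strongly connected component
$\calZ\subseteq\calT$, possibly a single node, that no active edge enters
from outside. We first note the following.
\begin{quote}
($*$) If no move at a node of $\calZ$ creates $\calQ$, then $p_t(\calQ)$ is
the same for all $t\in\calZ$, and no move of positive weight at a node of
$\calZ$ destroys $\calQ$.
\end{quote}
Indeed, Lemma~\ref{lem:local} applies at any node that maximizes $p_t(\calQ)$
over $\calZ$. It shows that the tails of the active edges into that node are
maximizers too. By strong connectivity every node of $\calZ$ is a maximizer,
so the lemma applies at all of them.

Let $\calB$ be the set of nodes outside $\calZ$ that have an open edge into
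$\calZ$. Such an edge is not active. Open edges leaving $s$ are active, so
$s\notin\calB$. Let $\calD$ be the set of edges that enter $\calZ$ from nodes
outside $\calZ\cup\calB$. None of these is open. Put $\calK=\calB\cup\calD$.
By (\ref{eq:cut}),
\begin{equation}\label{eq:large}
  \sum_{a\in\calK}c(a)\ge C_b(\calN)/R>1.
\end{equation}
By (M), a move at a node of $\calZ$ adds no element of $\calK$ to a path, and
it preserves the order of the elements that remain.

We claim that every element of $\calK$ is loaded to its limit throughout
$\calZ$. Apply ($*$) to the set of paths containing a given $a\in\calK$. A
node of $\calB$ on a path ending in $\calZ$ is internal to it, so we find that
$\ell_t(a)$ is the same for all $t\in\calZ$. If $a\in\calB$, then $a$ has an
open but inactive edge to some $t\in\calZ$, and so $\ell_t(a)\ge c(a)$. If
$a\in\calD$, then the same inequality holds at $t=\head(a)$ because $a$ is not
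open. Thus
\begin{equation}\label{eq:saturated}
  \ell_t(a)\ge c(a)\qquad\text{for all }t\in\calZ,\ a\in\calK.
\end{equation}

We claim next that a path of positive probability ending in $\calZ$ contains
at most one element of $\calK$. For distinct $a,a'\in\calK$, let $\calQ$ be
the set of paths that contain $a$ and, later, $a'$. Then ($*$) applies to
$\calQ$, so it suffices to find one $t\in\calZ$ with $p_t(\calQ)=0$.
\begin{itemize}
\item If $a\in\calD$, take $t=\head(a)$. On a path of $\calP_t$, the edge $a$
can be followed only by the node $t\notin\calK$. So
$\calQ\cap\calP_t=\emptyset$.
\item If $a\in\calB$, take an open edge $e$ from $a$ to some $t\in\calZ$. For
$\pi\in\calQ\cap\calP_t$, the only elements after $a$ on $h_e(\pi)$ are $e$
and $t$, and neither belongs to $\calK$. This move destroys $\calQ$, so its
weight $\sigma_e\,p_t(\pi)$ is zero. Hence $p_t(\calQ)=0$.
\end{itemize}

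The second claim gives $\sum_{a\in\calK}\ell_t(a)\le1$ for $t\in\calZ$. This
contradicts (\ref{eq:large}) and (\ref{eq:saturated}).
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:family}]
Let $\calQ$ be a set of nontrivial paths, so that $p_s(\calQ)=0$. Let
$\calS\subseteq\calV$ contain $s$ and every node at which some move creates
$\calQ$. Then
\begin{equation}\label{eq:max}
  \max_{t\in\calV}p_t(\calQ)=\max_{t\in\calS}p_t(\calQ).
\end{equation}
To see this, take a maximizer $t$ and, by Lemma~\ref{lem:reach}, a path of
active edges from $s$ to $t$. Walk backward along this path. By
Lemma~\ref{lem:local}, the predecessor of a maximizer outside $\calS$ is again
a maximizer. So the first node of $\calS$ that we meet is a maximizer.

We apply (\ref{eq:max}) three times.

\emph{Consistency.} Let $v\in\calT$, $\pi\in\calP_v$ and
$\calQ=\{\rho:\pi\preceq\rho\}$. If a move at $t\ne v$ produces a path in
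$\calQ$, then $\pi$ is a proper prefix of that path. By (M), it is also a
prefix of the old path. So we may take $\calS=\{s,v\}$. Since
$p_v(\calQ)=p_v(\pi)$, we obtain (\ref{eq:consistent}).

\emph{Node loads.} Let $u\in\calT$, and let $\calQ$ be the set of paths to
which $u$ is internal. A map $h_e$ produces no new internal node, and the only
one that $g_e$ can produce is $\tail(e)$. So we may let $\calS$ consist of $s$
and the heads of the active edges leaving $u$. At each such head $t$ we have
$\ell_t(u)<c(u)$. Hence $\ell_t(u)\le c(u)$ for all $t$.

\emph{Edge loads.} Let $\calQ$ be the set of paths containing an edge $e$. By
(M), we may take $\calS=\{s\}$ if $e$ is not open, and $\calS=\{s,\head(e)\}$
if it is. In the second case $\ell_{\head(e)}(e)<c(e)$. Hence
$\ell_t(e)\le c(e)$ for all $t$.

Thus $p$ is consistent and supports rate $R$. Now let $R$ increase to
$C_b(\calN)$. By compactness, a subsequence of the resulting families
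converges to a consistent family that supports rate $C_b(\calN)$. The set of
all such families is therefore a nonempty polytope. It is defined by linear
constraints with rational coefficients, so it contains a rational point.
\end{IEEEproof}

\section{Achievable Rates}
\label{sec:rates}

We now add an outer code. The techniques are standard: rank-metric codes
\cite{SKK}, list decoding followed by a secret check \cite{Jaggi,NL}, and
one-time authentication \cite{WC}. For a budget $b$ that is finite on
$\calU$, let
\[
  b^{(j)}\triangleq
  \max_{\calA\subseteq\calU:\,|\calA|\le j}\;\sum_{u\in\calA}b(u).
\]

\begin{theorem}\label{thm:rates}
Let $\calN$ be a peer network with at most $w$ adversarial nodes in $\calU$,
and let $b$ be a budget that is finite on $\calU$. The following rates, when
positive, are achievable by an end-to-end outer code over a linear network
code:
\begin{enumerate}
\item $C_b(\calN)-b^{(2w)}$ in the OA model, with zero error;
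\item every rate below $C_b(\calN)-b^{(w)}$ in the SS model, with arbitrarily
small probability of error.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take a $(k,n)$ code from Theorem~\ref{thm:main}. By using parallel copies of
it, we may make $n$ as large as we like and make $nb(u)$ an integer for all
$u\in\calU$. Run the code $m\ge k$ times, and let $X$ be a codeword of a code
$\calC$ from Theorem~\ref{thm:mrd}.

Sink $t$ lists each $X'\in\calC$ for which the columns of $\hat X_t-X'$ lie in
$\sum_{u\in\calA'}\im F_{t,u}$ for some $\calA'\subseteq\calU\setminus\{t\}$
with $|\calA'|\le w$. If $t\notin\calA$, then the list contains $X$ by
(\ref{eq:transfer}). Two codewords listed because of $\calA'$ and $\calA''$
differ by a matrix of rank at most $n\sum_{u\in\calA'\cup\calA''}b(u)$.

For part~1, take $\delta=nb^{(2w)}+1$. Then $X$ is the only codeword listed,
and the rate is $(k-\delta+1)/n=C_b(\calN)-b^{(2w)}$.

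For part~2, take $\delta=nb^{(w)}+1$. Each $\calA'$ now accounts for at most
one codeword, so a list has at most $2^{|\calT|}$ members. Identify $\calC$
with $\mathbb{F}_{q^m}^{\,L+|\calT|}$, where $L=k-nb^{(w)}-|\calT|$. The first
$L$ coordinates hold the message $x_1,\dots,x_L$. The others hold the tags
\[
  \tau_t=\kappa_t+\sum_{i=1}^Lx_i\theta_t^{\,i},\qquad t\in\calT,
\]
where the keys $(\kappa_t,\theta_t)$ are independent and uniform on
$\mathbb{F}_{q^m}^2$. Sink $t$ outputs the message of any listed codeword
whose $t$th tag satisfies this equation.

Let $t\notin\calA$. Its key affects the transmissions only through $\tau_t$,
which is independent of $\theta_t$. So the message, $\tau_t$ and the list of
$t$ are jointly independent of $\theta_t$. A listed codeword with message
$x'\ne x$ and tag $\tau'_t$ passes the test only if
$\tau'_t-\tau_t=\sum_i(x'_i-x_i)\theta_t^{\,i}$, and this holds for at most
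$L$ values of $\theta_t$. The probability that some sink outside $\calA$ errs
is thus at most $|\calT|\,2^{|\calT|}L/q^m$. The rate is
$L/n=C_b(\calN)-b^{(w)}-|\calT|/n$. Choose first $n$ and then $m$ large.
\end{IEEEproof}
\medskip

Taking $b=b_\calU$ and using (\ref{eq:beta}), we achieve $C(\beta(\calN))-2w$
and approach $C(\beta(\calN))-w$ in $\calN$ itself. These are the rates that
\cite[Proposition~5]{WSK} guarantees in $\beta(\calN)$. When no sink is
trusted they are $\Lambda(\calN)-2w$ and $\Lambda(\calN)-w$. The next result
shows that they cannot be improved when a sink has no spare download
capacity, subject to linearity in the OA case.

\medskip
\begin{proposition}\label{prop:optimal}
Let $\calU=\calT$, and suppose that some sink $t$ has exactly
$\Lambda=\Lambda(\calN)$ incoming edges, none of them from $s$. In the SS
model no scheme achieves a rate above $[\Lambda-w]^+$. In the OA model no
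zero-error outer code over a linear network code has rate above
$[\Lambda-2w]^+$.
\end{proposition}
\begin{IEEEproof}
For the first statement, the adversary sends a constant on $\min\{w,\Lambda\}$
of the edges into $t$. Apart from a key that is independent of the message,
$t$ then sees only $[\Lambda-w]^+$ packets.

For the second, choose a set $\calD$ of $\min\{2w,\Lambda\}$ edges into $t$
and split it into sets $\calD_1,\calD_2$ of size at most $w$. If errors
$z_1,z_2$ are added on these two sets, then the symbols received by $t$ have
the form $GX+H_1z_1+H_2z_2$. For each codeword, consider the errors that turn
all symbols on $\calD$ into zeros. If the rate exceeds $\Lambda-|\calD|$, then
two codewords $X\ne X'$ with their errors give the same received symbols.
Rearranging,
\[
  GX+H_1(z_1-z_1')=GX'+H_2(z_2'-z_2).
\]
So $t$ cannot distinguish $X$, attacked by the tails of $\calD_1$, from $X'$,
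attacked by the tails of $\calD_2$.
\end{IEEEproof}

\medskip
\begin{example}[Regular overlays]
Take a simple $d$-regular, $d$-connected undirected graph with more than
$d+1$ nodes, and replace each link by two opposite edges. Let one node be the
source and all others be untrusted sinks, and let $2w<d$. Then $\Lambda=d$,
and some sink is not adjacent to the source. By Theorem~\ref{thm:rates} and
Proposition~\ref{prop:optimal}, the SS capacity is $d-w$, and the best
zero-error OA rate over a linear network code is $d-2w$.

Now replace every edge by $\mu$ parallel edges. We still have $\Lambda=d$, so
the broadcast transformation still guarantees only $d-2w$. The budget $b=\mu$
on all sinks has $C_b=\mu d$, and Theorem~\ref{thm:rates} gives rate
$\mu(d-2w)$ without gateways.
\end{example}
\medskip

Because the code is linear, it can also be run backward, which turns multicast
into summation \cite{RD}. A limit on what a node can corrupt then becomes a
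limit on what it can see. Combining this with the coset scheme of Silva and
Kschischang \cite{SK} gives a further application.

\medskip
\begin{proposition}\label{prop:sum}
Let $\calN$ be a peer network, let $1\le w<\Lambda(\calN)$, and reverse all
edges. Suppose that each $t\in\calT$ holds an input of $\Lambda(\calN)-w$
packets. For a suitable packet size, there is a protocol using one packet per
edge and only local randomness in which $s$ obtains the sum of the inputs. If
all nodes follow the protocol, then any $w$ nodes of $\calT$ together learn
nothing about the inputs of the others.
\end{proposition}
\begin{IEEEproof}
Take the code of Proposition~\ref{prop:code} for the budget $b_\calT$ and rate
$\Lambda(\calN)$. Split $G_t^{-1}$ into blocks $D_\rho$, so that
$\sum_{\rho\in\calP_t}D_\rho G_\rho$ is the identity. Let $\calC$ be given by
Theorem~\ref{thm:mrd} with $m=k$ and $\delta=k-wn+1$. Identify the inputs with
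elements of $\Fq^{k\times m}/\calC$, a space of dimension
$mn(\Lambda(\calN)-w)$. Each node $t$ independently picks $X_t$ uniformly from
the coset that is its input.

In order of nonincreasing path length, the end node $t$ of each nontrivial
path $\rho$ sends
\[
  W_\rho=D_\rho^{\mathsf T}X_t
  +\sum_{\pi:\,\pi^-=\rho}M_\pi^{\mathsf T}W_\pi
\]
backward over the last edge of $\rho$. The block $W_\rho$ has $r(\rho)$ rows,
so the edge capacities are respected. Node $s$ adds up
$M_\pi^{\mathsf T}W_\pi$ over the paths $\pi$ of length one. The result is
$\sum_t\sum_{\rho\in\calP_t}G_\rho^{\mathsf T}D_\rho^{\mathsf T}X_t=\sum_tX_t$,
whose coset is the sum of the inputs.

Let $\calA\subseteq\calT$ with $|\calA|\le w$, and let
$t\in\calT\setminus\calA$. What $\calA$ receives depends on $X_t$ only through
the terms $D_\rho^{\mathsf T}X_t$ for which $\rho$ has an internal node in
$\calA$. These have at most $wn$ rows in total, so they are determined by
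$B_tX_t$ for some $wn\times k$ matrix $B_t$ of rank $wn$. A nonzero member of
$\calC$ has rank greater than $k-wn$, so $B_t$ does not annihilate it. Since
$|\calC|=q^{mwn}$, multiplication by $B_t$ maps $\calC$ bijectively onto
$\Fq^{wn\times m}$. Hence the matrices $B_tX_t$ are independent and uniform,
whatever the inputs are.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

When every non-source node is a sink, a linear network code can limit the
influence of each node as tightly as a trusted gateway would, at the same
rate. The achievable pairs of rate and limits are described exactly by a
minimum cut. This holds on all directed graphs, including those that lack the
corresponding independent spanning trees. In such networks, the rates of the
broadcast transformation need no trusted node other than the source, and no
node has to check or decode data before forwarding it.

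Several questions are not settled here. The code is designed for a known
topology from a linear program with one variable per path, and we have no
polynomial bound on its block length. We have not shown that the local
operations of Sec.~\ref{sec:existence} converge when iterated, which would
give a distributed design. Nor have we determined how close fractional routing
can come to the same cut.

\end{document}
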